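# Unique Edges and the Minimax Rate for the Common Structure of Many Sparse Precision Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

The common structure of $G$ precision matrices is their average. We study its estimation when each group supplies a fixed number $n$ of Gaussian observations in dimension $p>n$ and has its own unknown graph of degree at most $d$. We show that $4d+2$ observations per group give consistency as $G\to\infty$, for every fixed $p$ and with no similarity between the groups. For $d\ge2$ and $4d+2\le n<p$, the minimax rate is exactly $(\log G)^{-(n+1)}$. The slow rate is caused by unique edges. If each group has at most $k$ edges outside an unknown common graph, the rate remains logarithmic for $k>n$, but equals $G^{-1/2}$ up to logarithmic factors for $k\le n-4d-2$. In the logarithmic regime we determine the minimax rate at every level of similarity, and find that the similarity condition of Lee and Liu (2015) is necessary and sufficient for the rate $G^{-1/2}$. The main tool is a representation of smooth functions of a sparse matrix as finite sums of functions of low rank sketches, with optimal smoothness.

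**Keywords:** common structure, graphical model, joint estimation, minimax rate, precision matrix

## 1. Introduction

The nonzero entries of a Gaussian precision matrix form the conditional dependence graph of the variables. When this graph is sparse, the matrix can be estimated from far fewer observations than variables (Ravikumar et al., 2011; Cai et al., 2011). Many data sets consist of related groups with different graphs, and penalized likelihood methods for estimating them together were developed by Guo et al. (2011) and Danaher et al. (2014).

Lee and Liu (2015) split the precision matrices into their average $M_0$, called the common structure, and deviations $R_0^{(g)}$, called the unique structures. They estimated the entries of $M_0$ at the rate $\{\log p/(nG)\}^{1/2}$, so that additional groups are as useful as additional observations. Their theorem requires large groups, $n\gtrsim G\log p$, and similar groups, $\sum_g\|R_0^{(g)}\|_{L_1}\lesssim G^{1/2}$.

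Later work weakens one requirement or the other. Sun and Xia (2024) average debiased estimators and obtain the error $\{\log p/(nG)\}^{1/2}+s\log p/n$, where $s$ bounds the degree of the union of the graphs. The second term does not decrease with $G$. Zhang et al. (2021) allow small groups by pooling them, but assume a sparse union and a small pooling bias. Zhao et al. (2024) allow unique edges and require $n\gtrsim\log(Gp)$. None of these results gives consistency for $M_0$ when the groups remain both small and different.

This is an incidental parameter problem in the sense of Neyman and Scott (1948). No individual graph can be recovered, and the union of the graphs may be complete. Thus the sample size thresholds for a known graph (Uhler, 2012; Gross and Sullivant, 2018) do not apply. It is natural to ask whether sparsity that cannot be located is of any use, and how much the unique edges cost.

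In this article, we answer both questions. Sparsity gives consistency from a number of observations per group proportional to the degree, and this order is necessary. The rate depends on a different quantity, the total number of unique edges in a group. If that number can exceed $n$, the minimax rate is $(\log G)^{-(n+1)}$. If it is smaller than $n$ by a margin depending only on the degree, the rate is nearly parametric. To our knowledge, these are the first minimax rates for the common structure with fixed group size and unknown, varying graphs.

The proofs build on several existing ideas. Injectivity of a sketch on sparse vectors comes from compressed sensing (Donoho and Elad, 2003). The duality between ridge functions and polynomials vanishing on their directions is classical (Lin and Pinkus, 1993), and our cutoffs follow Whitney (1934). Our main algebraic lemma concerns a variant, with loops, of the ideals of Lovász et al. (1989). Conca and Welker (2019) connected those ideals to matrices of low rank with prescribed zeros; see also Casabella and Sammartano (2025) on their normality. The lower bound uses priors that match moments (Lepski et al., 1999; Cai and Low, 2011) and Cayley's determinantal differential operator (Caracciolo et al., 2013).

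Section 2 constructs the estimator. Section 3 states the results and their limits. All proofs are in Appendix A.

## 2. Methodology

We observe independent matrices $X^{(1)},\dots,X^{(G)}\in\mathbb R^{n\times p}$. The rows of $X^{(g)}$ are independent $N(0,\Sigma_0^{(g)})$ vectors, and $\Omega_0^{(g)}=(\Sigma_0^{(g)})^{-1}$. Following Lee and Liu (2015), put

$$M_0=\frac1G\sum_{g=1}^G\Omega_0^{(g)},\qquad R_0^{(g)}=\Omega_0^{(g)}-M_0 .$$

For one group with precision matrix $\Omega=(\omega_{ij})$, write $\varphi_\Omega$ for the density of its data and $E_\Omega$ for expectation. We use $|\cdot|_\infty$ for the largest absolute entry, $\|\cdot\|_{L_1}$ for the largest absolute column sum, and $\|\cdot\|$ for the Frobenius norm. Let $\langle A,B\rangle=\sum_{ij}a_{ij}b_{ij}$, without conjugation for complex matrices.

Let $\mathcal S$ be the space of real symmetric $p\times p$ matrices. For a constant $C_M>1$, define the compact convex set

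$$\mathcal U=\{\Omega\succ0:\ \|\Omega\|_{L_1}\le C_M,\ |\Omega^{-1}|_\infty\le C_M\}.$$

We identify a graph on $\{1,\dots,p\}$ with its edge set. Let $\mathcal H_d$ be the set of graphs of maximum degree at most $d$, where $d\ge1$. Let $L_H\subset\mathcal S$ consist of the matrices whose off-diagonal entries vanish outside $H$. The sparse matrices form the set $V=\bigcup_{H\in\mathcal H_d}L_H$.

The simplest estimator pools the groups:

$$\tilde M\in\operatorname*{argmin}_{\Omega\in\mathcal U\cap V}\|\Omega^{-1}-\bar\Sigma\|,\qquad \bar\Sigma=\frac1{nG}\sum_{g=1}^G X^{(g)\mathrm T}X^{(g)} .$$

It is biased because inversion does not commute with averaging. We therefore look for a statistic of one group whose expectation is close to $\Omega$ throughout $\mathcal U\cap V$.

Suppose that $B\in\mathcal S$ has rank at most $n$. Its spectral decomposition gives a measurable choice of $Y_B\in\mathbb C^{n\times p}$ with $Y_B^{\mathrm T}Y_B=2\mathrm iB$ and $\|Y_B\|^2\le2n^{1/2}\|B\|$. A Gaussian integral yields

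$$(2\pi)^{-np/2}\int e^{\langle Y_B,Z\rangle}\,E_\Omega\cos\langle X,Z\rangle\,dZ=\det(\Omega)^{n/2}e^{\mathrm i\langle B,\Omega\rangle}. \tag{1}$$

For a tuning parameter $K\ge1$ and $\|B\|\le K$, we estimate the right-hand side by

$$t_B(X)=(2\pi)^{-np/2}\int_{\|Z\|\le C_1K^{1/2}}e^{\langle Y_B,Z\rangle}\cos\langle X,Z\rangle\,dZ,\qquad C_1=6C_Mn^{1/4}.$$

Only frequencies of rank at most $n$ are available, so we must express the target through such frequencies.

Call a linear subspace $W\subset\mathcal S$ a *sketch space* if all its elements have rank at most $n$ and the orthogonal projection $\Pi_W$ is injective on $L_H+L_{H'}$ for all $H,H'\in\mathcal H_d$. There is then a constant $C_W$ with

$$\|\Omega-\Omega'\|\le C_W\|\Pi_W(\Omega-\Omega')\|\qquad(\Omega,\Omega'\in V). \tag{2}$$

Sketch spaces exist when $4d+2\le n<p$. Let $r=\lfloor n/2\rfloor$, and take $U\in\mathbb R^{p\times r}$ such that any $r$ rows are independent. Take $v\in\mathbb R^p$, with $v=0$ if $n$ is even, and put

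$$W(U,v)=\{UA^{\mathrm T}+AU^{\mathrm T}+tvv^{\mathrm T}:A\in\mathbb R^{p\times r},\ t\in\mathbb R\}. \tag{3}$$

A matrix $\Lambda\in L_H+L_{H'}$ orthogonal to this space satisfies $\Lambda U=0$. Each row of $\Lambda$ has at most $2d+1\le r$ nonzero entries, so $\Lambda=0$.

Fix an entry $(i,j)$, and choose $f\in C_c^\infty(\mathcal S)$ equal to $\omega_{ij}\det(\Omega)^{-n/2}$ on $\mathcal U$. Theorem 1 below provides finitely many sketch spaces $W_l$ and functions $F_l$ such that

$$f(\Omega)=\sum_lF_l(\Pi_{W_l}\Omega)\qquad(\Omega\in V). \tag{4}$$

Fix a real, even, smooth function $\chi$ on $\mathcal S$ that equals one near zero and is supported in the unit ball. Let $\hat F_l$ be the Fourier transform of $F_l$, normalized so that the inversion kernel is $e^{\mathrm i\langle B,w\rangle}$. Define the matrix $T_K(X)$ entry by entry through

$$T_K(X)_{ij}=\operatorname{Re}\sum_l\int_{W_l}\hat F_l(B)\,\chi(B/K)\,t_B(X)\,dB .$$

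Its bias $b_K(\Omega)=E_\Omega T_K(X)-\Omega$ is a known function. Our estimator is

$$\hat M=\frac1G\sum_{g=1}^GT_K(X^{(g)})-b_K(\tilde M). \tag{5}$$

The last term improves the rate when the groups are similar.

## 3. Theoretical Properties

We use one condition on the graphs and one on the size of the unique structures.

**Condition 1** *Every $\Omega_0^{(g)}$ belongs to $\mathcal U$. There are unknown graphs $H_0,H_1,\dots,H_G$ such that, for each $g\ge1$, we have $|H_g|\le k$, $H_0\cup H_g\in\mathcal H_d$ and $\Omega_0^{(g)}\in L_{H_0\cup H_g}$.*

**Condition 2** *$G^{-1}\sum_{g=1}^G\|R_0^{(g)}\|_{L_1}\le h$, where $0\le h\le2C_M$.*

Here $H_0$ is the common graph and $H_g$ contains the unique edges of group $g$. The diagonal entries and the weights of the common edges may also vary with $g$. Taking $k\ge pd/2$ allows arbitrary graphs of degree at most $d$, and taking $h=2C_M$ removes Condition 2.

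The minimax risk is

$$\mathfrak R_G(h)=\inf_{\check M}\ \sup\ E|\check M-M_0|_\infty ,$$

where the supremum is over Conditions 1 and 2. Throughout, $G\ge3$. Constants, including those implicit in $\asymp$, may depend on $n,p,d,k,C_M$ but not on $G,h,K$.

We first state the representation behind the estimator. Write $C^{n,1}$ for the functions whose derivatives of orders $0,\dots,n$ are bounded and Lipschitz.

**Theorem 1** *Let $4d+2\le n<p$. Every $f\in C_c^\infty(\mathcal S)$ has a representation (4) with finitely many sketch spaces $W_l$ and compactly supported functions $F_l\in C^{n,1}(W_l)$.*

By (2), a single sketch gives a representation with a Lipschitz function. The point of Theorem 1 is that several sketches together give $n$ more derivatives. This determines the exponent in our main result.

**Theorem 2** *Put $\ell=\log(e+Gh^2)$ and*

$$\psi_G(h)=G^{-1/2}+\frac{\min(h,1/\ell)}{\ell^{\,n}} .$$

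*(a) If $4d+2\le n<p$, then for every $k$ the estimator (5), with a suitable $K\asymp\ell$, satisfies $E|\hat M-M_0|_\infty\le C\psi_G(h)$ under Conditions 1 and 2.*

*(b) If $d\ge2$ and $n<\min(k,p)$, then $\mathfrak R_G(h)\ge c\,\psi_G(h)$, where $c>0$ depends only on $n$ and $C_M$.*

Suppose that both parts apply. For every fixed $h>0$, and in particular with no similarity assumption,

$$\mathfrak R_G(h)\asymp(\log G)^{-(n+1)} .$$

Each additional observation per group therefore gains exactly one factor of $\log G$.

Moreover, $\mathfrak R_G(h)=O(G^{-1/2})$ if and only if $h=O(G^{-1/2})$. This is the condition $\sum_g\|R_0^{(g)}\|_{L_1}=O(G^{1/2})$ of Lee and Liu (2015). In this regime no estimator can weaken it, even by a slowly growing factor.

Part (b) also shows that $C^{n,1}$ cannot be replaced by $C^{n+1}$ in Theorem 1 when $d\ge2$. Otherwise the smoothing error in Lemma 6 below would be $o(K^{-n-1})$, and (5) would violate the lower bound.

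The next theorem shows that the logarithmic rate is due to the unique edges.

**Theorem 3** *Suppose that $n\ge k+4d+2$ or $n\ge p$. Then, for all $h$,*

$$cG^{-1/2}\le\mathfrak R_G(h)\le CG^{-1/2}(\log G)^C .$$

The estimator in Theorem 3 uses neither $H_0$ nor $h$. Thus heterogeneous weights, an unknown common graph and up to $n-4d-2$ unique edges per group together cost at most a power of $\log G$.

Finally, a group size proportional to the degree is necessary.

**Proposition 4** *If $n\le d$ and $n<p$, then $\mathfrak R_G(h)\asymp G^{-1/2}+h$ for every $k$. The pooled estimator $\tilde M$ attains this rate.*

Table 1 collects the results when no similarity is assumed.

| Observations per group | Minimax risk |
|---|---|
| $n\le d$ | bounded away from zero |
| $4d+2\le n<k$ | $(\log G)^{-(n+1)}$ |
| $n\ge k+4d+2$ | $G^{-1/2}$, up to logarithmic factors |

Table 1: Rates for $d\ge2$, $n<p$ and $h=2C_M$.

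We do not determine the rate in the two remaining windows, $d<n<4d+2$ and $k\le n<k+4d+2$. Their widths depend only on $d$. The sufficient group sizes in Table 1 and the lower bounds do not depend on $p$, but the constants in the upper bounds do. The estimators use Gaussianity and serve to establish the rates; we make no claim about their practical performance.

## Appendix A.

We begin with the algebraic fact needed for Theorem 1.

**Lemma 5** *Let $4d+2\le n<p$, $H\in\mathcal H_d$ and $0\le s\le n$. The functions $y\mapsto\langle B,y\rangle^s$, where $B\in W\cap L_H^\perp$ and $W$ ranges over sketch spaces, span the homogeneous polynomials of degree $s$ on $L_H^\perp$.*

**Proof** The case $s=0$ is immediate. For $s\ge1$, by duality, it suffices to show that a form $Q$ of degree $s$ on $L_H^\perp$ that vanishes at all these $B$ is zero.

Let $r=\lfloor n/2\rfloor$. Write $x\in\mathbb C^n$ as $(u,a,v)$, where $u,a\in\mathbb C^r$ and the scalar $v$ is absent for even $n$. Use the nondegenerate bilinear form

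$$[x,x']=u^{\mathrm T}a'+a^{\mathrm T}u'+vv'.$$

For $x_1,\dots,x_p\in\mathbb C^n$, let $\Gamma=([x_i,x_j])$. Let $J$ be the ideal generated by the $b=p+|H|$ polynomials $\Gamma_{ii}$ and $\Gamma_{ij}$, $ij\in H$. Let $\mathcal Z\subset\mathbb C^{np}$ be its zero set.

First, we show that $J$ is prime. Let $N[i]$ consist of $i$ and its neighbors in $H$. Call a vertex $j$ *degenerate* at a point of $\mathcal Z$ if

$$x_j\in\operatorname{span}\{x_l:l\in N[i],\ l<j\}\quad\text{for some }i\in N[j].$$

Let $\mathcal Z_D$ be the constructible subset on which the set of degenerate vertices is $D$. We bound its dimension by choosing $x_1,\dots,x_p$ in order.

If $j\in D$, then $x_j$ lies in a finite union of subspaces of dimension at most $d$. If $j\notin D$, let $d_j$ be the number of its earlier neighbors outside $D$. Their vectors are independent, so $x_j$ lies in their orthogonal complement, of dimension $n-d_j>n/2$. The quadratic form cannot vanish identically on a subspace this large. Hence $[x_j,x_j]=0$ leaves dimension $n-d_j-1$. Since $\sum_{j\notin D}d_j\ge|H|-d|D|$,

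$$\dim\mathcal Z_D\le np-b-(n-1-2d)|D|. \tag{6}$$

Thus $J$ is a complete intersection of codimension $b$.

On $\mathcal Z_\emptyset$, the vectors $\{x_l:l\in N[i]\}$ are independent for every $i$. A linear relation among the gradients of the $b$ generators gives a relation among these vectors for each $i$, and is therefore trivial. By (6), the Jacobian has full rank outside a subset of codimension at least two in $\mathcal Z$. Serre's criterion states that the coordinate ring of such a complete intersection is a product of normal domains (Eisenbud, 1995, Theorem 18.15). Our ring is graded with degree zero part $\mathbb C$, so there is only one factor. Hence $J$ is prime.

Second, take a real $U$ as in (3), with rows $u_j$. The point $x_j=(u_j,0,0)$ belongs to $\mathcal Z_\emptyset$. At every nearby real point of $\mathcal Z$, the matrix $\Gamma$ lies in $L_H^\perp$ and in a space of the form (3). So $Q(\Gamma)=0$ at these points. The implicit function theorem and analytic continuation extend this equality to a complex neighborhood in $\mathcal Z$. Regard $Q$ as a polynomial on $\mathcal S$ involving only the coordinates of $L_H^\perp$. Since $J$ is prime,

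$$Q(\Gamma)=\sum_e\Gamma_eq_e(x_1,\dots,x_p),$$

where $e$ runs over the diagonal and $H$, and the $q_e$ are forms of degree $2s-2$.

Finally, apply the Reynolds operator of the complex orthogonal group to this identity. The polynomial invariants of that group are polynomials in $\Gamma$ (Weyl, 1939). We obtain forms $Q_e$ of degree $s-1$ such that $Q(S)-\sum_eS_eQ_e(S)$ vanishes on all symmetric $S$ of rank at most $n$. A form of degree $s\le n$ with this property is zero. Indeed, substituting $S=\sum_{l\le s}t_ly_ly_l^{\mathrm T}$ and taking the coefficient of $t_1\cdots t_s$ shows that its polarization vanishes on rank one matrices, which span $\mathcal S$. Restricting to $L_H^\perp$ gives $Q=0$. ■

**Proof of Theorem 1** Let $V_m$ be the set of matrices in $V$ with at most $m$ edges. Put $\rho_m=\min\{1,\operatorname{dist}(\cdot,V_m)\}$, with $V_{-1}=\emptyset$ and $\rho_{-1}=1$. Let $\mathcal C_m$ be the linear space of $\phi\in C^{n,1}(\mathcal S)$ with the following properties.

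(i) All derivatives of orders $0,\dots,n$ vanish on $V_m$.

(ii) The function is $C^\infty$ near every $\Omega\in V\setminus V_m$, and $\|D^s\phi(\Omega)\|\le C_s\rho_m(\Omega)^{n+1-s}$ at these points for all $s\ge0$.

(iii) Its support meets $V$ in a bounded set.

We have $f\in\mathcal C_{-1}$, and $V_m=V$ for large $m$. It is therefore enough to move any $\phi\in\mathcal C_{m-1}$ into $\mathcal C_m$ by subtracting finitely many terms of the form in (4).

Fix $H\in\mathcal H_d$ with $m$ edges, and write $\rho=\rho_{m-1}$ and $L_H^\circ=L_H\setminus V_{m-1}$. For $x\in L_H$,

$$\rho(x)=\min\{1,\sqrt2\min_{e\in H}|x_e|\}.$$

*Step 1: a correction term.* Take a sketch space $W$, a matrix $B\in W\cap L_H^\perp$ and an integer $0\le j\le n$. Let $a\in C^\infty(L_H^\circ)$ have bounded support and satisfy

$$\|D^sa(x)\|\le C_s\rho(x)^{n+1-j-s}\qquad(s\ge0). \tag{7}$$

Each $w\in W$ has a unique decomposition $w=\Pi_Wx+z$, where $x\in L_H$ and $z\perp\Pi_WL_H$. Define

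$$F(w)=a(x)\,\langle B,z\rangle^j\,\chi(2C_Wz)\prod_{e\in H}\chi(2C_Wz/x_e)$$

for $x\in L_H^\circ$, and put $F(w)=0$ otherwise.

This function has compact support. It is smooth outside $\mathcal N=\Pi_W(L_H\cap V_{m-1})$, which is a finite union of proper subspaces, empty when $m=0$. On its support,

$$C_W\|z\|\le\tfrac12\min\{1,\min_{e\in H}|x_e|\}\le\rho(x)/2. \tag{8}$$

Leibniz's rule and (7) give $\|D^sF(w)\|\le C_s\rho(x)^{n+1-s}$ on the support outside $\mathcal N$. Also $\rho(x)\le C\operatorname{dist}(w,\mathcal N)$. Thus the derivatives of order $s\le n$ are $O\{\operatorname{dist}(w,\mathcal N)^{n+1-s}\}$, and those of order $n+1$ are bounded. It follows that $F\in C^{n,1}(W)$ and that its derivatives up to order $n$ vanish on $\mathcal N$.

*Step 2: the correction on $V$.* Suppose that $\Omega\in V$ and that $w=\Pi_W\Omega$ lies in the support of $F$ but not in $\mathcal N$. By (2), $\|\Omega-x\|\le C_W\|z\|$. Then (8) shows that every edge of $H$ is an edge of $\Omega$, and that $\rho(x)/2\le\rho(\Omega)\le3\rho(x)/2$. On the other hand, $\Pi_W\Omega\in\mathcal N$ forces $\Omega\in V_{m-1}$, again by (2).

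Consequently $F\circ\Pi_W\in\mathcal C_{m-1}$, and this function vanishes near $L_{H'}^\circ$ for every other $H'\in\mathcal H_d$ with $m$ edges. For fixed $x\in L_H^\circ$ and $y\to0$ in $L_H^\perp$, all cutoffs equal one. Since $B\in W\cap L_H^\perp$,

$$F\{\Pi_W(x+y)\}=a(x)\langle B,y\rangle^j+O(\|y\|^{j+1}). \tag{9}$$

*Step 3: removing the derivatives.* Suppose that $\phi\in\mathcal C_{m-1}$ satisfies $\phi(x+y)=O(\|y\|^j)$ at every $x\in L_H^\circ$. This always holds for $j=0$. By Lemma 5, its Taylor term of degree $j$ in $y$ can be written as

$$\sum_la_l(x)\langle B_l,y\rangle^j$$

in a fixed basis, with $B_l\in W_l\cap L_H^\perp$. Each $a_l$ is a fixed linear combination of derivatives of $\phi$ of order $j$. By (ii) and (iii), it satisfies (7) and has bounded support. Subtracting the corresponding corrections keeps $\phi$ in $\mathcal C_{m-1}$ and, by (9), replaces $j$ by $j+1$.

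After $j=0,\dots,n$, all derivatives up to order $n$ vanish on $L_H^\circ$. Repeat this for every $H\in\mathcal H_d$ with $m$ edges. By Step 2, the corrections for different graphs do not interfere. The resulting function satisfies (i) for $V_m$, as well as (iii). It satisfies (ii) for $s\le n$ by Taylor's theorem, and for $s\ge n+1$ because $\rho_m\le\rho_{m-1}$. It therefore belongs to $\mathcal C_m$. ■

**Lemma 6** *Let $4d+2\le n<p$. There are constants $C,C_2>0$ such that, for $K\ge1$ and $\Omega,\Omega'\in\mathcal U\cap V$,*

$$\sup_X\|T_K(X)\|\le Ce^{C_2K},\qquad\|b_K(\Omega)\|\le CK^{-n-1},$$

$$\|b_K(\Omega)-b_K(\Omega')\|\le CK^{-n}\|\Omega-\Omega'\| .$$

**Proof** In the definition of $t_B$, we have $\|Y_B\|\|Z\|\le CK$. Also $\int|\hat F_l(B)\chi(B/K)|\,dB\le CK^{p^2}$. These give the first bound.

For $\Omega\in\mathcal U$,

$$E_\Omega\cos\langle X,Z\rangle=e^{-\operatorname{tr}(Z\Omega^{-1}Z^{\mathrm T})/2}\le e^{-\|Z\|^2/(2C_M)}.$$

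When $\|Z\|>C_1K^{1/2}$, the integrand in (1) therefore has modulus at most $e^{-\|Z\|^2/(4C_M)}$. Differentiation in $\Omega$ adds a factor of at most $C\|Z\|^2$. Thus the truncation error and its gradient are $O(e^{-K})$ on $\mathcal U$.

Let $F_l^K$ have Fourier transform $\hat F_l\,\chi(\cdot/K)$. It is the convolution of $F_l$ with a Schwartz kernel at scale $1/K$ that has integral one and vanishing moments of all positive orders. Taylor's theorem gives

$$\sup|F_l^K-F_l|\le CK^{-n-1},\qquad\sup\|\nabla F_l^K-\nabla F_l\|\le CK^{-n}.$$

By (1) and (4), the entry $b_K(\Omega)_{ij}$ agrees on $\mathcal U\cap V$ with

$$\det(\Omega)^{n/2}\sum_l(F_l^K-F_l)(\Pi_{W_l}\Omega)+\zeta_K(\Omega),$$

where $\zeta_K$ and its gradient are $O(K^{p^2}e^{-K})$. This expression is defined on the whole convex set $\mathcal U$, so both remaining bounds follow. ■

**Proof of Theorem 2(a)** The definition of $\tilde M$ gives $\|\tilde M^{-1}-\Sigma_0^{(g)}\|\le2\|\bar\Sigma-\Sigma_0^{(g)}\|$ for every $g$. Inversion is bi-Lipschitz on $\mathcal U$, and $E\|\bar\Sigma-E\bar\Sigma\|\le CG^{-1/2}$. By Condition 2,

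$$E\,\frac1G\sum_g\|\tilde M-\Omega_0^{(g)}\|\le C(G^{-1/2}+h). \tag{10}$$

Write

$$\hat M-M_0=\frac1G\sum_g\{T_K(X^{(g)})-ET_K(X^{(g)})\}+\frac1G\sum_g\{b_K(\Omega_0^{(g)})-b_K(\tilde M)\}.$$

Lemma 6 and (10) imply

$$E|\hat M-M_0|_\infty\le Ce^{C_2K}G^{-1/2}+CK^{-n}\min(h+G^{-1/2},1/K).$$

Take $K=\max\{1,\ell/(4C_2)\}$. The second term is at most $C\psi_G(h)$. The first is at most $CG^{-1/2}$ if $Gh^2\le1$. Otherwise it is at most

$$Ch(Gh^2)^{-1/4}\le C'h\,\ell^{-n-1}\le C''\psi_G(h).\qquad ■$$

The lower bound requires a measure that acts as a derivative.

**Lemma 7** *For each integer $K\ge1$, there is a signed measure $\nu$ on $[-1,1]$ such that $\int P\,d\nu=P'(0)$ for all polynomials of degree at most $K$, and $\int(K^{-1}+|t|)\,d|\nu|\le4$.*

**Proof** Let $K'\in\{K,K+1\}$ be odd. The function $A(t)=\sin(K'\arcsin t)/(K't)$ is an even polynomial of degree at most $K$. It satisfies $A(0)=1$ and $|A(t)|\le\min\{1,1/(K|t|)\}$ on $[-1,1]$.

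If $|P(t)|\le K^{-1}+|t|$ on this interval, then $|PA|\le2/K$. Bernstein's inequality gives $|P'(0)|=|(PA)'(0)|\le4$. Apply the Hahn–Banach and Riesz theorems with the norm $\sup_t|P(t)|/(K^{-1}+|t|)$. ■

**Proof of Theorem 2(b)** Compare the case where all precision matrices equal $I$ with the case where all equal $I+cG^{-1/2}e_1e_1^{\mathrm T}$. The Kullback–Leibler divergence is $O(nc^2)$. For small $c$, Le Cam's two-point bound gives

$$\mathfrak R_G(h)\ge c'G^{-1/2} \tag{11}$$

for all $n,p,d,k,h$.

For the other term, put $m=n+1$. We make the last $p-m$ variables independent standard normals in every group, and so may assume $p=m$. Let $S=X^{\mathrm T}X$, which is singular. Put $\delta=\min(1/8,1-1/C_M)$ and $E_{ij}=(e_ie_j^{\mathrm T}+e_je_i^{\mathrm T})/2$. Let $\partial_{ij}$ denote differentiation in the direction $E_{ij}$, and write $\det(\partial)=\det(\partial_{ij})$.

Take $K>m$ and $\nu$ from Lemma 7. For a permutation $\sigma$, let $\mu_\sigma$ be the image of $\nu^{\otimes m}$ under

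$$t\mapsto\Delta=\delta\sum_{i=1}^mt_iE_{i\sigma(i)}.$$

Such a matrix has degree at most two, at most $m\le k$ edges, and $\|\Delta\|_{L_1}\le\delta$. Any collection of matrices $I+\Delta$ therefore satisfies Condition 1 with $H_0=\emptyset$.

The signed measure $\mu=\sum_\sigma\operatorname{sgn}(\sigma)\mu_\sigma$ satisfies

$$\int d|\mu|\le CK^{m},\qquad\int\|\Delta\|_{L_1}\,d|\mu|\le CK^n,\qquad\int P\,d\mu=\delta^m\det(\partial)P(0) \tag{12}$$

for polynomials $P$ of degree at most $K$.

The Taylor polynomial of $e^{-\langle\Delta,S\rangle/2}$ of degree $K-1$ has error at most $2^{-K}e^{\delta\|X\|^2}$. Since $\det S=0$, (12) gives

$$\Phi(X):=\int e^{-\langle\Delta,S\rangle/2}\,d\mu,\qquad|\Phi(X)|\le CK^m2^{-K}e^{\delta\|X\|^2}. \tag{13}$$

In the same way, $\int\Delta_{11}e^{-\langle\Delta,S\rangle/2}d\mu$ differs from $\delta^m(-1/2)^n\det(S_{ij})_{i,j\ge2}$ by at most the bound in (13).

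Set $d\tau=\det(I+\Delta)^{-n/2}d\mu$. We have $E_Ie^{-\langle\Delta,S\rangle/2}=\det(I+\Delta)^{-n/2}$ and $E_I\det(S_{ij})_{i,j\ge2}=n!$. Hence there is an integer $K_0>m$ such that, for $K\ge K_0$,

$$\Big|\int\Delta_{11}\,d\tau\Big|\ge\gamma/2,\qquad\gamma=\delta^m2^{-n}n!. \tag{14}$$

Choose $K=K_0+\lceil\ell\rceil$ and $\epsilon=c_0K^{-n}\min(h,1/K)$. Let $\tau_\pm$ be the positive and negative parts of $\tau$. For small $c_0$, the measures $\epsilon\tau_\pm$ have mass at most $1/2$. Complete them to probability measures $\pi_\pm$ by adding mass at $\Delta=0$.

The resulting mixture densities $q_\pm$ of one group satisfy

$$q_\pm\ge\varphi_I/2,\qquad q_+-q_-=\epsilon\,\varphi_I\,(\Phi-E_I\Phi).$$

Because $\delta\le1/8$ and $Gh^2\le e^K$, (13) implies

$$G\int\frac{(q_+-q_-)^2}{q_-}\le Cc_0^2\,Gh^2K^24^{-K}\le C'c_0^2 .$$

For small $c_0$, the total variation distance between $q_+^{\otimes G}$ and $q_-^{\otimes G}$ is at most $0.1$.

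Draw $\Delta^{(1)},\dots,\Delta^{(G)}$ independently from either prior, and put $\Omega_0^{(g)}=I+\Delta^{(g)}$. We have $\sum_g\|R_0^{(g)}\|_{L_1}\le2\sum_g\|\Delta^{(g)}\|_{L_1}$. By (12) and Markov's inequality, Condition 2 holds with probability at least $0.9$ when $c_0$ is small.

By (14), the two prior means of $(M_0)_{11}$ differ by at least $\gamma\epsilon/2$. Its prior variance is at most $1/G$. If $\epsilon\ge C_3G^{-1/2}$ for a large constant $C_3$, it lies within $\gamma\epsilon/10$ of its prior mean with probability at least $0.9$.

An estimator with maximum risk at most $\gamma\epsilon/100$ would then give a test between the priors with both error probabilities at most $0.3$. This contradicts the total variation bound, so $\mathfrak R_G(h)\ge\gamma\epsilon/100$. If instead $\epsilon<C_3G^{-1/2}$, then (11) suffices. Since $K\asymp\ell$, the result follows. ■

For Theorem 3 we use integration by parts, as in Stein (1981). The identity must hold simultaneously for every position of the unique edges.

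Fix $H_*\in\mathcal H_{2d}$. Let $\mathcal F$ consist of the graphs $H$ disjoint from $H_*$ with $|H|\le k$ and $H_*\cup H\in\mathcal H_{2d}$. Put $V_*=\bigcup_{H\in\mathcal F}L_{H_*\cup H}$.

**Lemma 8** *Suppose that $n\ge k+4d+2$ or $n\ge p$. For each $(i,j)$, there are a real polynomial $q\ne0$ and finitely many real polynomials $q_\beta$ such that*

$$q(X)\,\omega_{ij}\,\varphi_\Omega(X)=\sum_\beta q_\beta(X)\,\partial_X^\beta\varphi_\Omega(X) \tag{15}$$

*for all $X\in\mathbb R^{n\times p}$ and all positive definite $\Omega\in V_*$.*

**Proof** The functions $P_\beta(X;\Omega)=\partial_X^\beta\varphi_\Omega/\varphi_\Omega$ are polynomials. We claim that, for almost every $X$, the function $\omega_{ij}$ on $V_*$ belongs to the span of the $P_\beta(X;\cdot)$. For $n\ge p$, this follows from $\nabla_X\varphi_\Omega=-X\Omega\varphi_\Omega$.

Otherwise, put $r=2d+1$ and define $U\in\mathbb C^{p\times r}$ by $U_{al}=X_{la}+\mathrm iX_{r+l,a}$. For almost every $X$, any $r$ rows of $U$ are independent. Fix such an $X$, and let $Y$ consist of its remaining $n-2r\ge k$ rows.

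Let $\mathcal B$ be the ring of complex polynomial functions on $V_*$, and let $\mathcal A$ be the subalgebra generated by the entries of $\Omega U$. Let $\mathcal M\subset\mathcal B$ be the $\mathcal A$-module generated by those $P_\beta(X;\cdot)$ that involve only derivatives in $Y$. The operator

$$-\frac{\partial}{\partial X_{la}}-\mathrm i\frac{\partial}{\partial X_{r+l,a}}$$

multiplies $\varphi_\Omega$ by $(\Omega U)_{al}$ and annihilates the entries of $U$ and $Y$. Thus the complex span of all the $P_\beta(X;\cdot)$ contains $\mathcal M$. We show that $\mathcal M=\mathcal B$.

First, polynomials of degree at most $k$ generate $\mathcal B$ as an $\mathcal A$-module. The argument is a standard one for face rings (Stanley, 1996). Define the type of a monomial as the set of edges outside $H_*$ that occur in it. The monomial is zero in $\mathcal B$ unless its type $H$ belongs to $\mathcal F$. If its degree exceeds $k$, it is a coordinate $\omega_e$ of $L_{H_*\cup H}$ times a monomial of the same type.

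The map $\Omega\mapsto\Omega U$ is injective on the complexification of $L_{H_*\cup H}$. Hence $\omega_e$ is a linear combination of entries of $\Omega U$ and off-diagonal coordinates outside $H_*\cup H$. Substitution gives $\mathcal A$-multiples of monomials of lower degree, together with monomials of the same degree and strictly larger type. Induction proves the assertion.

Now suppose that $\mathcal M\ne\mathcal B$. The finitely generated module $\mathcal B/\mathcal M$ has a quotient $\mathcal A/\mathfrak m\cong\mathbb C$ for some maximal ideal $\mathfrak m$. We obtain a nonzero linear functional $\lambda$ on $\bar{\mathcal B}=\mathcal B/\mathfrak m\mathcal B$ that vanishes on the image of $\mathcal M$. The commutative algebra $\bar{\mathcal B}$ is spanned by polynomials of degree at most $k$, and in particular is finite dimensional.

In this algebra, define

$$\mathcal E(Y')=\exp\{-\operatorname{tr}(Y'\Omega Y'^{\mathrm T})/2\},\qquad\lambda'(b)=\lambda\{\mathcal E(Y)^{-1}b\}.$$

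The derivatives of the entire function $\lambda'\{\mathcal E(Y')\}$ at $Y'=Y$ are $\lambda(P_\beta)=0$. So this function vanishes identically. Give $Y'$ the rows $t_ly_l^{\mathrm T}$ and take the coefficient of $t_1^2\cdots t_s^2$. This yields

$$\lambda'\Big(\prod_{l=1}^sy_l^{\mathrm T}\Omega y_l\Big)=0\qquad(0\le s\le k).$$

These products span $\bar{\mathcal B}$. Hence $\lambda'=0$ and $\lambda=0$, a contradiction. Taking real parts proves the claim.

For some $N$, the claim holds with $|\beta|\le N$ on a set of $X$ of positive measure. Comparing coefficients in $\mathcal B$ gives a finite linear system whose entries are polynomials in $X$. Its matrix and augmented matrix attain their generic ranks almost everywhere, so these ranks agree. The system is therefore solvable over the field of real rational functions. Clearing denominators gives (15). ■

**Proof of Theorem 3** The lower bound is (11). For the upper bound, fix $H_*$ and $(i,j)$. We construct a weight that avoids the zeros of $q$ in (15) and has expectation close to one.

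Put $N=np$ and $\eta=c_0(\log G)^{-1/2}$, where $c_0\le1/2$. Normalize (15) so that $|q|$ has supremum one on the unit ball. We use the following inequality of Brudnyi and Ganzburg (1973). For a nonzero polynomial $q$ of degree at most $D\ge1$ and a convex body $\mathcal K\subset\mathbb R^N$,

$$\operatorname{vol}\{x\in\mathcal K:|q(x)|\le t\sup_{\mathcal K}|q|\}\le4Nt^{1/D}\operatorname{vol}(\mathcal K).$$

Translate the lattice $\eta\mathbb Z^N$ uniformly at random. The expected number of its points with $\|x\|\le1/\eta$ and $|q(x)|\le t$ is at most $C\eta^{-2N}t^{1/D}$. Thus there are a constant $C_4$ and a translate whose set $\Lambda$ of points in this ball satisfies $|q|\ge\eta^{C_4}$.

Since $\nabla q$ has polynomial growth, $|q|\ge\eta^{C_4}/2$ within distance $\eta^{C_5}$ of $\Lambda$, for a constant $C_5\ge1$. Rescale a fixed smooth probability density to a density $w_0$ supported in the ball of radius $\eta^{C_5}$. Define

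$$w(X)=\eta^N\sum_{x\in\Lambda}w_0(X-x),\qquad T(X)=\sum_\beta(-1)^{|\beta|}\partial^\beta\Big(\frac{q_\beta w}{q}\Big)(X).$$

Then $\sup|T|\le C\eta^{-C}$. By (15) and integration by parts, $E_\Omega T=\omega_{ij}E_\Omega w$ for $\Omega\in\mathcal U\cap V_*$.

Poisson summation shows that $\eta^N\sum_x\varphi_\Omega(x)=1+O(e^{-c/\eta^2})$, where the sum is over any translate of $\eta\mathbb Z^N$, uniformly on $\mathcal U$. By Gaussian decay, the points omitted from $\Lambda$ contribute $O(e^{-c/\eta^2})$, even after a shift of norm at most one. For small $c_0$, we conclude that $E_\Omega w=1+O(1/G)$.

Average $T$ over the groups, entry by entry, and call the result $\check M_{H_*}$. Whenever all the precision matrices lie in $\mathcal U\cap V_*$,

$$E|\check M_{H_*}-M_0|_\infty\le CG^{-1/2}(\log G)^C. \tag{16}$$

It remains to handle the unknown common graph. Choose $\hat H\in\mathcal H_d$ to minimize

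$$\mathcal D(H)=\max_{H'\in\mathcal H_d}|\check M_H-\check M_{H\cup H'}|_\infty .$$

Put $\xi=\max_{H'\in\mathcal H_d}|\check M_{H_0\cup H'}-M_0|_\infty$. Under Condition 1, (16) applies to every $H_*=H_0\cup H'$. There are finitely many such graphs, so $E\xi\le CG^{-1/2}(\log G)^C$. Finally,

$$|\check M_{\hat H}-M_0|_\infty\le\mathcal D(\hat H)+\xi\le\mathcal D(H_0)+\xi\le3\xi.\qquad ■$$

**Proof of Proposition 4** The upper bound follows from (10). For the lower bound, use the notation of the proof of Theorem 2(b), and let $H_0$ be the complete graph on $m=n+1\le d+1$ vertices. Take a smooth probability density $w$ supported in $\{\|\Delta\|_{L_1}\le\delta\}$, and put $d\mu=\{\det(-\partial)w\}\,d\Delta$.

Integration by parts gives $\Phi=0$ and

$$\int\Delta_{11}\,d\tau=(-1/2)^nE_I\Big\{\det(S_{ij})_{i,j\ge2}\int e^{-\langle\Delta,S\rangle/2}w(\Delta)\,d\Delta\Big\}\ne0 .$$

Form $\pi_\pm$ as before, with $\epsilon=c_0h$. The two mixture densities are now identical, while the prior means of $(M_0)_{11}$ differ by a constant multiple of $h$. The same testing argument and (11) give $\mathfrak R_G(h)\ge c(G^{-1/2}+h)$. ■

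## References

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

T. Cai, W. Liu, and X. Luo. A constrained $l_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041, 2011.

S. Caracciolo, A. D. Sokal, and A. Sportiello. Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Advances in Applied Mathematics*, 50:474–594, 2013.

L. Casabella and A. Sammartano. The variety of orthogonal frames. *arXiv:2512.25058*, 2025.

A. Conca and V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra & Number Theory*, 13:455–484, 2019.

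P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B*, 76:373–397, 2014.

D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences*, 100:2197–2202, 2003.

D. Eisenbud. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

E. Gross and S. Sullivant. The maximum likelihood threshold of a graph. *Bernoulli*, 24:386–407, 2018.

J. Guo, E. Levina, G. Michailidis, and J. Zhu. Joint estimation of multiple graphical models. *Biometrika*, 98:1–15, 2011.

W. Lee and Y. Liu. Joint estimation of multiple precision matrices with common structures. *Journal of Machine Learning Research*, 16:1035–1062, 2015.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

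V. Ya. Lin and A. Pinkus. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75:295–311, 1993.

L. Lovász, M. Saks, and A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications*, 114/115:439–454, 1989.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $l_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

R. P. Stanley. *Combinatorics and Commutative Algebra*. Second edition, Birkhäuser, 1996.

C. M. Stein. Estimation of the mean of a multivariate normal distribution. *The Annals of Statistics*, 9:1135–1151, 1981.

Y. Sun and Y. Xia. Optimal integrative estimation for distributed precision matrices with heterogeneity adjustment. *arXiv:2408.06263*, 2024.

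C. Uhler. Geometry of maximum likelihood estimation in Gaussian graphical models. *The Annals of Statistics*, 40:238–261, 2012.

H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89, 1934.

Q. Zhang, Y. Zheng, and J. Honorio. Meta learning for support recovery in high-dimensional precision matrix estimation. In *International Conference on Machine Learning*, 2021. arXiv:2006.12598.

B. Zhao, C. Ma, and M. Kolar. Trans-Glasso: A transfer learning approach to precision matrix estimation. *arXiv:2411.15624*, 2024.
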